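# The Second Projection under the Weak Minty Condition: Smooth Regret Matching⁺ Variants Converge, but Extra-gradient Can Fail

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth Extra-gradient RM⁺ (SExRM⁺) and Smooth Predictive RM⁺ (SPRM⁺) project twice per iteration, as do the Extra-Gradient (EG) and Optimistic Gradient Descent Ascent (OGDA) methods behind them. For constrained games under the weak Minty variational inequality (weak MVI), convergence has instead been proved for relatives that omit the second projection, such as Smooth Optimistic Gradient RM⁺ (SOGRM⁺). We ask whether this omission is necessary, and show that the answer depends on the strategy sets. On simplices it is unnecessary. Unmodified SExRM⁺ and SPRM⁺ achieve last-iterate convergence under the weak MVI, for a larger range of the parameter $\rho$ than was known for SOGRM⁺. EG and OGDA converge as well, with dimension-free constants on simplices and set-dependent constants on every polyhedron. On curved sets the second projection can destroy convergence. For every $\rho<0$, we construct a two-player game over $2\times2$ positive semidefinite matrices in which EG and OGDA stay away from every Nash equilibrium, for all step sizes up to $1/L$. At a fixed small step size, their worst-case limiting tangent residual is $\Theta(\sqrt{|\rho|})$.

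## 1 Introduction

An algorithm for learning a Nash equilibrium (NE) has last-iterate convergence if the strategies it plays approach the set of NE without averaging. For Regret Matching⁺ (RM⁺) variants, this property is delicate. Farina et al. (2023) introduced SExRM⁺ and SPRM⁺, which run EG (Korpelevich, 1976) and OGDA (Popov, 1980) on accumulated regrets. Cai et al. (2023) proved that both converge in two-player zero-sum matrix games.

Our starting point is the manuscript of Anonymous (n.d.), cited below as [A]. It extends the convergence of both variants to monotone games. For the larger class of games satisfying the weak MVI with a parameter $\rho<0$, it introduces a third algorithm, SOGRM⁺. This algorithm differs from SPRM⁺ in one place: an explicit correction replaces the second projection.

The same division appears for Euclidean methods. With constraints, the weak MVI has been handled by the forward-backward-forward method of Tseng (2000), by Optimistic Gradient (OG), and by their relaxations (Pethick et al., 2022; Cai & Zheng, 2023). These project once. For EG and OGDA, the analyses we know assume monotonicity or $\rho=0$; see Table 1 of Tran-Dinh & Nguyen-Trung (2024), and Arefizadeh & Nedić (2025). Without constraints the two families coincide. This suggests a question:

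*Does the weak MVI require the second projection to be removed, or do only the existing proofs require it?*

The difficulty is that the weak MVI pairs the gradient at a point with a normal vector **at that point**. A second projection pairs the gradient at one iterate with a normal vector at another. The resulting error is of first order in the residual, whereas the progress of an iteration is of second order.

**Table 1:** Values of $\rho$ that guarantee convergence for a suitable constant step size. The constants are defined in Sections 2 and 4.

| Algorithm | Strategy sets | Previously | This paper |
|---|---|---|---|
| SExRM⁺ | simplices | $\rho=0$ | $\rho>-\frac{3-2\sqrt2}{2DL_u}$ |
| SPRM⁺ | simplices | $\rho=0$ | $\rho>-\frac1{16DL_u}$ |
| SOGRM⁺ | simplices | $\rho>-\frac1{12\sqrt3DL_u}$ | $\rho>-\frac1{16DL_u}$ |
| EG, OGDA | simplices, boxes | $\rho=0$ | $\rho>-\frac1{16L}$ |
| EG, OGDA | polyhedra | $\rho=0$ | $\rho>-\frac1{16\kappa_{\mathcal X}L}$ |
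| EG, OGDA | $2\times2$ positive semidefinite, trace $\le1$ | $\rho=0$ | counterexample for every $\rho<0$ |

**Contributions.**

(i) SExRM⁺ and SPRM⁺ achieve last-iterate convergence and an $O(1/\sqrt t)$ best-iterate rate under the weak MVI (Theorem 4.1). In monotone games, all three smooth variants converge to a single NE. In [A], convergence is only to the set of NE.

(ii) EG and OGDA converge under the weak MVI on every polyhedron (Theorem 4.2).

(iii) On a fixed semidefinite domain, no $\rho<0$ guarantees their convergence (Theorem 5.1). We determine the exact order in $\rho$ of the residual that can remain (Theorem 5.2).

**Discussions.** The weak MVI is due to Diakonikolas et al. (2021), and its constrained form to Pethick et al. (2022). Modified Euclidean methods reach $\rho>-1/(2L)$ (Pethick et al., 2022) and $\rho>-1/L$ (Alacaoglu et al., 2024). Our subject is the unmodified two-projection methods, and we do not claim that our numerical constants are optimal. Recent work on regret matching studies scale-invariant update rules, mainly in zero-sum games (Zhang et al., 2025; Li & Huang, 2026; Sullins & Kash, 2026). Control of the regret norm is central there, and we also use it to obtain convergence to a point. To our knowledge, neither our weak MVI guarantees for two-projection methods nor the counterexample has appeared before.

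**Technical Novelty.** On a simplex, and on the set where smooth RM⁺ variants update, we compare the second projection with an explicit correction. We show that it brings the iterate at least as close to every strategy profile as a correction whose prediction is no less accurate. The counterexample uses the fact that, in a rotating field, half iterates lie on a slightly larger circle than full iterates. Near the apex of a cone, this difference produces a steady drift away from the solution.

## 2 Preliminaries

### 2.1 Smooth Games and the Weak MVI

**Smooth games.** Player $i$ chooses $x_i$ in a compact convex set $\mathcal X_i$ and has a loss that is convex in $x_i$. Write $\mathcal X=\prod_i\mathcal X_i$, and let $\ell^x=(\ell_i^x)_i$ collect the players' loss gradients. We assume that $x\mapsto\ell^x$ is $L$-Lipschitz. Unmarked norms are Euclidean, $\Pi$ denotes Euclidean projection, and $\mathcal N_{\mathcal X}(x)$ is the normal cone at $x$.

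**Tangent residual.** Following Cai et al. (2022), let
$$r^{tan}(x)=\min_{n\in\mathcal N_{\mathcal X}(x)}\|\ell^x+n\|.$$
It vanishes exactly at the NE. The normal cone has a closed graph, so a sequence whose residuals tend to zero approaches the set of NE.

**Weak MVI.** Fix $\rho\le0$. An NE $x^*$ is a *weak Minty point* if
$$\langle\ell^x+n,x-x^*\rangle\ge\rho\|\ell^x+n\|^2\qquad\forall x\in\mathcal X,\ n\in\mathcal N_{\mathcal X}(x).\tag{1}$$
The game satisfies the weak MVI if such a point exists. In a monotone game, every NE is a weak Minty point with $\rho=0$.

### 2.2 Algorithms

Let $G$ be $\Lambda$-Lipschitz on a closed convex set $\mathcal Z$. Starting from $\theta^{1/2}=\theta^1\in\mathcal Z$, consider
$$\theta^{t+\frac12}=\Pi_{\mathcal Z}\big(\theta^t-\eta G(\hat\theta^t)\big),\qquad\theta^{t+1}=\Pi_{\mathcal Z}\big(\theta^t-\eta G(\theta^{t+\frac12})\big).\tag{2}$$

**EG and OGDA.** Take $(\mathcal Z,G,\Lambda)=(\mathcal X,\ell,L)$ and play $x^{t+1/2}=\theta^{t+1/2}$. EG uses $\hat\theta^t=\theta^t$, and OGDA uses $\hat\theta^t=\theta^{t-1/2}$.

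**SExRM⁺ and SPRM⁺.** Here each $\mathcal X_i$ is a simplex $\Delta^{d_i}\subset\mathbb R^{d_i}$. Put
$$\mathbb R^d_{\ge1}=\{\theta\ge0:\|\theta\|_1\ge1\},\qquad\mathcal Z=\prod_i\mathbb R_{\ge1}^{d_i}.$$
The accumulated regret $\theta$ determines the strategies $x_i=\theta_i/\|\theta_i\|_1$ and the operator
$$G_i(\theta)=\ell_i^x-\langle\ell_i^x,x_i\rangle\mathbf 1.$$
SExRM⁺ uses $\hat\theta^t=\theta^t$, and SPRM⁺ uses $\hat\theta^t=\theta^{t-1/2}$. If $\|\ell_i^x\|_1\le P$ for all $i$ and $x$, then $G$ is Lipschitz on $\mathcal Z$ with constant
$$\Lambda=DL_u,\qquad D=\max_id_i,\qquad L_u=\sqrt{2P^2+4L^2}$$
(Farina et al., 2023, Lemma 5.2, in the form used in [A]).

**OG and SOGRM⁺.** Define
$$s^t=\theta^t-\theta^{t+\frac12},\qquad e^t=\eta\big(G(\theta^{t+\frac12})-G(\hat\theta^t)\big).$$
OG and SOGRM⁺ are obtained from OGDA and SPRM⁺, respectively, by replacing the second update in (2) with $\theta^{t+1}=\theta^{t+1/2}-e^t$.

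In the convergence results, $0<\eta<1/\Lambda$. We put $q=\eta\Lambda$ for EG and SExRM⁺, and $q=\eta\Lambda/(1-\eta\Lambda)$ for the other four algorithms.

## 3 Our Proof Paradigm

Fix an iteration and abbreviate
$$\theta=\theta^t,\quad y=\theta^{t+\frac12},\quad w=\theta^{t+1},\quad x=x^{t+\frac12},\quad g=\eta G(y).$$
Let $u=\theta-\eta G(\hat\theta^t)$ and $v=\theta-g$. Then $y=\Pi_{\mathcal Z}(u)$, $s=\theta-y$ and $e=u-v$.

**Phase 1.** We look for a normal vector at the played profile that can stand in for the second projection. For $\kappa\ge1$, call $c$ a *$\kappa$-certificate* for the iteration if:

- **(C1)** $c\in\mathcal N_{\mathcal X}(x)$.
- **(C2)** $\|w-x^*\|\le\|v-c-x^*\|$ for every $x^*\in\mathcal X$.
- **(C3)** $\langle c,x-y\rangle\ge0$ and $\|y+c-v\|^2+2\langle c,x-y\rangle\le\kappa^2\|e\|^2$.

These conditions can be checked separately on each factor of a product. Condition (C2) follows from
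$$\langle v-c-w,w-x^*\rangle\ge0.\tag{3}$$

**Phase 2.** Certificates allow us to use the weak MVI without a first-order error.

**Lemma 3.1.** *Suppose that $x^*$ is a weak Minty point, that every iteration has a $\kappa$-certificate, and that*
$$|\rho|<\bar\rho_\kappa(\eta):=\frac\eta2\cdot\frac{1-\kappa q}{1+\kappa q}.$$
*Then $\sum_t\|s^t\|^2$ and $\sum_t\|e^t\|^2$ are finite, $\|\theta^t-x^*\|$ converges, and*
$$\sum_{t\ge1}r^{tan}(x^{t+\frac12})^2\le\frac{\|\theta^1-x^*\|^2}{2\eta(\bar\rho_\kappa(\eta)-|\rho|)}.\tag{4}$$

*Proof.* Put $k=y+c-v$. Then $v-c=y-k$ and $s+k=g+c$. We use the identity from the analysis of one-projection methods (see Cai & Zheng, 2023):
$$\|y-k-x^*\|^2=\|\theta-x^*\|^2-\|s\|^2+\|k\|^2-2\langle s+k,y-x^*\rangle.\tag{5}$$

By (C1), $g+c=\eta(\ell^x+n)$ for some $n\in\mathcal N_{\mathcal X}(x)$. For RM⁺ variants, this uses that every multiple of $\mathbf 1$ is normal to the simplex. Also $\langle g,x-y\rangle=0$, since either $x=y$ or $\langle g_i,x_i\rangle=\langle g_i,y_i\rangle=0$ for every $i$. Thus (1) gives
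$$\langle s+k,y-x^*\rangle\ge\frac\rho\eta\|s+k\|^2-\langle c,x-y\rangle.$$
Combining this with (C2), (C3) and (5), we obtain
$$\|w-x^*\|^2\le\|\theta-x^*\|^2-\|s\|^2+\kappa^2\|e\|^2+\frac{2|\rho|}\eta(\|s\|+\kappa\|e\|)^2.\tag{6}$$
Moreover, $\eta\,r^{tan}(x)\le\|s+k\|\le\|s\|+\kappa\|e\|$.

Let $S_T^2=\sum_{t\le T}\|s^t\|^2$ and $E_T^2=\sum_{t\le T}\|e^t\|^2$. For all six algorithms,
$$E_T\le qS_T.\tag{7}$$
If $\hat\theta^t=\theta^t$, this is the Lipschitz bound. Otherwise, $\|\theta^t-\theta^{t-1/2}\|\le\|e^{t-1}\|$ with $e^0=0$, by nonexpansiveness of the projection or by the explicit update. Hence $\|e^t\|\le\eta\Lambda(\|s^t\|+\|e^{t-1}\|)$. Minkowski's inequality gives $E_T\le\eta\Lambda(S_T+E_T)$, which is (7).

Summing (6) and using Minkowski's inequality again yields
$$\frac2\eta\big(\bar\rho_\kappa(\eta)-|\rho|\big)(1+\kappa q)^2S_T^2\le\|\theta^1-x^*\|^2.$$
Since $\eta^2\sum_{t\le T}r^{tan}(x^{t+1/2})^2\le(1+\kappa q)^2S_T^2$, this proves (4) and the summability claims. By (6), the nonnegative sequence $\|\theta^t-x^*\|^2$ has summable increases, so it converges. ∎

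Inequality (4) implies both last-iterate convergence and $\min_{t\le T}r^{tan}(x^{t+1/2})=O(1/\sqrt T)$.

## 4 Application of the Paradigm: Convergence with Two Projections

**Theorem 4.1.** *In a smooth game on simplices satisfying the weak MVI, SExRM⁺, SPRM⁺ and SOGRM⁺ satisfy (4) with $\kappa=1$ whenever $|\rho|<\bar\rho_1(\eta)$. In particular, this holds for:*

- *SExRM⁺ with $\eta=\frac{\sqrt2-1}{DL_u}$ and $\rho>-\frac{3-2\sqrt2}{2DL_u}$;*
- *SPRM⁺ and SOGRM⁺ with $\eta=\frac1{4DL_u}$ and $\rho>-\frac1{16DL_u}$.*

*If, in addition, every NE is a weak Minty point, then $x^{t+1/2}$ converges to a single NE.*

**Theorem 4.2.** *Every polyhedral $\mathcal X$ has a constant $\kappa_{\mathcal X}\ge1$, independent of the losses, with the following property. Under the weak MVI, EG and OGDA satisfy (4) with $\kappa=\kappa_{\mathcal X}$ whenever $|\rho|<\bar\rho_\kappa(\eta)$. In particular, this holds for $\eta=1/(4\kappa_{\mathcal X}L)$ and $\rho>-1/(16\kappa_{\mathcal X}L)$. For any product of simplices and intervals, one can take $\kappa_{\mathcal X}=1$.*

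*OG satisfies the same statement with $\kappa=1$ on every compact convex set.*

The proofs use three lemmas. We prove the first here and the other two in Appendix A.

**Lemma 4.3.** *Let $\mathcal X=\Delta^d$, and let $\mathcal Z$ be $\Delta^d$ or $\mathbb R^d_{\ge1}$. For arbitrary $u,v\in\mathbb R^d$, put $y=\Pi_{\mathcal Z}(u)$, $w=\Pi_{\mathcal Z}(v)$, $x=y/\|y\|_1$ and $e=u-v$. Then a $1$-certificate exists.*

**Lemma 4.4.** *If $\mathcal Z=\mathcal X$ is polyhedral, every iteration of (2) has a $\kappa_{\mathcal X}$-certificate, where $\kappa_{\mathcal X}$ depends only on $\mathcal X$. For an interval, one can take $\kappa_{\mathcal X}=1$.*

**Lemma 4.5.** *All three smooth RM⁺ variants satisfy $\|\theta_i^{t+1}\|^2\ge\|\theta_i^t\|^2-\|s_i^t\|^2$ for every player $i$.*

*Proof of Lemma 4.3.* The optimality conditions for the projections give
$$y=[u+\alpha\mathbf 1]_+,\qquad w=[v+\alpha'\mathbf 1]_+,\qquad\alpha(\|y\|_1-1)=\alpha'(\|w\|_1-1)=0.$$
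If $\mathcal Z=\mathbb R^d_{\ge1}$, then also $\alpha,\alpha'\ge0$. Let $\mu=\max(\alpha,\alpha')$ and $\omega=\mu-\alpha\ge0$. Define
$$c=-\mu\mathbf 1-\nu,\qquad\nu_j=\begin{cases}0,&y_j>0,\\ [-v_j-\mu]_+,&y_j=0.\end{cases}$$
The vector $\nu$ is nonnegative and vanishes on the support of $x$, so (C1) holds.

For (C2), let $\nu'=[-v-\alpha'\mathbf 1]_+$. Then $w=v+\alpha'\mathbf 1+\nu'$ and $0\le\nu\le\nu'$, and $\nu'$ vanishes on the support of $w$. For $x^*\in\Delta^d$, it follows that
$$\langle v-c-w,w-x^*\rangle=(\mu-\alpha')(\|w\|_1-1)+\langle\nu'-\nu,x^*\rangle\ge0.$$
This is (3).

For (C3), first note that
$$\langle c,x-y\rangle=\mu(\|y\|_1-1)=\omega(\|y\|_1-1)\ge0.\tag{8}$$
Put $k=y+c-v$. We claim that every coordinate satisfies
$$e_j^2\ge k_j^2+2\omega k_j.\tag{9}$$
If $y_j>0$, then $e_j=k_j+\omega$, which gives (9). If $y_j=0$, then $k_j=-[v_j+\mu]_+$, and only the case $k_j<0$ needs an argument. In that case, $u_j\le-\alpha$ gives $e_j\le k_j+\omega$. Therefore
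$$e_j^2\ge2k_je_j-k_j^2\ge k_j^2+2\omega k_j.$$

If $\omega=0$, summing (9) proves (C3). If $\omega>0$, then $\mu=\alpha'>\alpha$, and $\|w\|_1=1$ for either choice of $\mathcal Z$. In this case $k_j\ge y_j-w_j$ for every $j$, so $\sum_jk_j\ge\|y\|_1-1$. Summing (9) and using (8) proves (C3). ∎

*Proof of Theorems 4.1 and 4.2.* Lemmas 4.3 and 4.4 supply certificates for the two-projection algorithms. For OG and SOGRM⁺, take $c=u-y$. Then $v-c=w$ and $y+c-v=e$. We also have $c\in\mathcal N_{\mathcal X}(x)$ and $\langle c,x-y\rangle=0$; for SOGRM⁺, these follow from the projection formula above. So $c$ is a $1$-certificate, and Lemma 3.1 applies in every case.

The stated constants follow by substitution. For the two choices of $q$, respectively,
$$\bar\rho_1(\eta)=\frac{\eta(1-\eta\Lambda)}{2(1+\eta\Lambda)}\qquad\text{and}\qquad\bar\rho_1(\eta)=\frac\eta2(1-2\eta\Lambda).$$
In Theorem 4.2, $\eta=1/(4\kappa L)$ gives $\kappa q\le1/3$, and hence $\bar\rho_\kappa(\eta)\ge1/(16\kappa L)$.

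It remains to prove convergence to a point. We compare limit points, as Cai et al. (2023) do in matrix games. Lemma 4.5 replaces their use of exchangeability of equilibria.

By Lemma 3.1, $\theta^t$ is bounded and $\sum_t\|s^t\|^2<\infty$. Lemma 4.5 therefore shows that each $\|\theta_i^t\|$ has a limit $R_i$. Since $s^t\to0$, the sequences $\theta^t$ and $\theta^{t+1/2}$ have the same limit points, and $R_i>0$. Each limit point has the form $\bar\theta_i=R_ix_i/\|x_i\|$ for an NE $x$.

For every NE $x$, both $\|\theta^t-x\|$ and $\|\theta^t\|$ converge, so $\langle\theta^t,x\rangle$ converges. Two limit points $\bar\theta,\bar\theta'$ with profiles $x,x'$ thus satisfy
$$0=\langle\bar\theta-\bar\theta',x-x'\rangle=\sum_iR_i(\|x_i\|+\|x_i'\|)\left(1-\frac{\langle x_i,x_i'\rangle}{\|x_i\|\|x_i'\|}\right).$$
Every term is nonnegative. Hence $x_i$ and $x_i'$ are parallel probability vectors for each $i$, and $x=x'$. ∎

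## 5 Our Counterexample: Failure on a Semidefinite Domain

Identify $\mathbb R^4$ with $\mathbb R\times\mathbb R\times\mathbb C$, and let
$$\mathcal K=\{(p,z,\xi):p,z\ge0,\ |\xi|^2\le2pz,\ p+z\le1\}.$$
The map
$$(p,z,\xi)\mapsto\begin{pmatrix}p&\xi/\sqrt2\\ \bar\xi/\sqrt2&z\end{pmatrix}$$
is an isometry onto the positive semidefinite Hermitian $2\times2$ matrices of trace at most one, with the Frobenius norm.

Call a two-player smooth game on $\mathcal K\times\mathcal K$ *$\rho$-admissible* if $\ell$ is $1$-Lipschitz, $\|\ell\|\le1$, and the weak MVI holds with parameter $\rho$.

**Theorem 5.1.** *There is an absolute constant $c_0>0$ such that the following holds for every $\rho\in[-1,0)$.*

*(a) There are a $\rho$-admissible game and an initial profile such that, for every $\eta\in(0,1]$, every full and half iterate of EG and OGDA has tangent residual at least $c_0|\rho|^3$. The same bound holds for its distance to the set of NE.*

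*(b) For each $\eta\in(0,1]$, there are a $\rho$-admissible game and an initial profile for which both bounds hold at that step size with $c_0\eta^4\sqrt{|\rho|}$ in place of $c_0|\rho|^3$.*

If $\rho>-1/16$, then OG with $\eta=1/4$ converges in these games by Theorem 4.2. The failure of OGDA is therefore caused by its second projection. The next theorem shows that part (b) has the optimal dependence on $\rho$ at any fixed step size with $q<1$. Its proof is in Appendix A.

**Theorem 5.2.** *Let $\mathcal X$ be compact and convex. Suppose that $x^*$ is a weak Minty point, $\|\ell\|\le M$ and $q<1$. Then EG and OGDA satisfy*
$$\frac1T\sum_{t\le T}r^{tan}(x^{t+\frac12})^2\le\frac{1+q}{1-q}\left(\frac{\|\theta^1-x^*\|^2}{\eta^2T}+\frac{2|\rho|M^2}\eta\right).$$

**The field.** We first construct an operator on one copy of $\mathcal K$. It uses a planar field with a limit cycle, a familiar ingredient of weak MVI examples (Pethick et al., 2022).

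Let $h_0,\eta_0>0$ be sufficiently small absolute constants. Take parameters
$$0<h\le h_0,\qquad0<\vartheta\le1,\qquad|\beta|\le1,\qquad\varepsilon=\vartheta h^2.$$
Define two subsets of $\mathcal K$:
$$U=\{h/2\le p\le6h,\ \varepsilon/2\le|\xi|\le2\varepsilon\},$$
$$U_0=\{h\le p\le5h,\ 3\varepsilon/4\le|\xi|\le5\varepsilon/4\}.$$
Let $\chi\in[0,1]$ be a product of fixed piecewise linear functions of $p/h$ and $|\xi|/\varepsilon$, equal to one on $U_0$ and zero outside $U$. Put
$$m(\xi)=|\xi|(\varepsilon-|\xi|)-\beta\varepsilon^2,\qquad f(x)=\frac{|\xi|^2}{2\max(p,3h)}-m(\xi),$$
$$\Phi(x)=(0,\,p,\,-\mathrm i\xi)+\chi(x)\Big(f(x),\,0,\,-\varepsilon\frac\xi{|\xi|}\Big).\tag{10}$$
Finally, let $x^*=(1,0,0)$ and $x^1=(3h,\varepsilon^2/(6h),\varepsilon)$.

The second coordinate of $\Phi$ presses the iterates against the surface $|\xi|^2=2pz$. The third makes $\xi$ rotate near the circle of radius $\varepsilon$. The projection raises $p$ at a rate close to $z$, and the leading term of $f$ cancels this when both are evaluated at the same point. In (2), however, $f$ is evaluated at the half iterate, where $|\xi|$ is larger. The next two lemmas, proved in Appendices B and C, make this precise.

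**Lemma 5.3.** *The field $\Phi$ is $L_0$-Lipschitz and bounded by $L_0$, for an absolute constant $L_0\ge1$. For $x\in U$ and $n\in\mathcal N_{\mathcal K}(x)$, we have $\|\Phi(x)+n\|\ge\varepsilon/2$. If $0<\gamma\le1$ and*
$$\beta+8h+16\vartheta^2/\gamma<\gamma/4,\tag{11}$$
*then, for all $x\in\mathcal K$ and $n\in\mathcal N_{\mathcal K}(x)$,*
$$W(x,n):=\langle\Phi(x)+n,x-x^*\rangle+\gamma\|\Phi(x)+n\|^2\ge0.$$
*The inequality is strict when $x\in U$.*

**Lemma 5.4.** *There is an absolute constant $C$ with the following property. If $0<\eta\le\eta_0$ and*
$$C(\eta+\vartheta)\le\beta+\frac{\eta^2}{9h},\tag{12}$$
*then all full and half iterates of EG and OGDA for $\Phi$ on $\mathcal K$, started at $x^1$, lie in $U_0$.*

*Proof of Theorem 5.1.* Put $\sigma=\min(\eta_0,1/(18L_0))$ and $\gamma=\sigma|\rho|/2$. We run the field with step size $\eta'=\sigma\eta\le\eta_0$. Let $c_1>0$ be a sufficiently small absolute constant.

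For (a), choose $\beta=\gamma/8$ and $h=\vartheta=c_1\gamma$. Then (11) holds. Since
$$C\eta'-\frac{\eta'^2}{9h}\le\frac{9C^2h}4,$$
condition (12) holds for every $\eta'\le\eta_0$. Here $\varepsilon=(c_1\gamma)^3$.

For (b), choose $\beta=-1$, $h=c_1\eta'^2$ and $\vartheta=\sqrt\gamma/8$. The left side of (11) is negative. Condition (12) holds because $2C\le-1+1/(9c_1)$. Here $\varepsilon=c_1^2\eta'^4\sqrt\gamma/8$.

We turn the field into a game by the standard device of having two players imitate each other. Give player 1 the loss
$$\langle\Phi(x_2),x_1\rangle+L_0\|x_1-x_2\|^2,$$
and give player 2 the same loss with the indices exchanged. Each loss is convex in the player's own strategy. The gradients are
$$\ell_1=\Phi(x_1)+d,\qquad\ell_2=\Phi(x_2)-d,\qquad d=\Phi(x_2)-\Phi(x_1)+2L_0(x_1-x_2).$$
We have $\|d\|\le3L_0\|x_1-x_2\|$ and
$$\langle d,x_1-x_2\rangle\ge L_0\|x_1-x_2\|^2\ge\frac{\|d\|^2}{9L_0}.$$
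For every normal vector $n=(n_1,n_2)$, Lemma 5.3 and $\gamma\le1/(36L_0)$ give
$$\begin{aligned}\sum_{i=1}^2\langle\ell_i+n_i,x_i-x^*\rangle&\ge-\gamma\sum_{i=1}^2\|\Phi(x_i)+n_i\|^2+\frac{\|d\|^2}{9L_0}\\&\ge-2\gamma\|\ell+n\|^2-4\gamma\|d\|^2+\frac{\|d\|^2}{9L_0}\ \ge\ -2\gamma\|\ell+n\|^2.\end{aligned}$$
The profile $(x^*,x^*)$ is an NE, because $\langle\Phi(x^*),x-x^*\rangle=z\ge0$ on $\mathcal K$.

Multiply both losses by $\sigma$. The weak MVI parameter becomes $-2\gamma/\sigma=\rho$. Before scaling, $\ell$ is $5L_0$-Lipschitz and bounded by $6L_0$, so the scaled game is $\rho$-admissible.

From $(x^1,x^1)$, both players follow the iterates for $\Phi$ with step size $\eta'$. These stay in $U_0$ by Lemma 5.4. By Lemma 5.3, the tangent residual is always at least $\sigma\varepsilon/2$. Any profile within distance $\varepsilon/(12L_0)$ of an iterate has $x_1\in U$ and $\|d\|<\varepsilon/2$, so the same lemma shows that it is not an NE. ∎

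The example also shows that the constants in Theorem 4.2 must depend on the polyhedron, even in a fixed dimension.

**Corollary 5.5.** *For every $\rho\in[-1,0)$, $\eta\in(0,1]$ and $T$, there is a polytope $\mathcal K'\subset\mathcal K$ with the following property. The game of Theorem 5.1(a), restricted to $\mathcal K'\times\mathcal K'$, satisfies the weak MVI with parameter $\rho$, and EG and OGDA have tangent residual at least $c_0|\rho|^3/2$ during their first $T$ iterations.*

*Proof.* Take polytopes $\mathcal K_j\subset\mathcal K$ that contain $x^*$ and $x^1$ and converge to $\mathcal K$ in Hausdorff distance. If $n_j\in\mathcal N_{\mathcal K_j}(x_j)$ and $(x_j,n_j)\to(x,n)$, then $n\in\mathcal N_{\mathcal K}(x)$.

Suppose that $W(x_j,n_j)<0$ for infinitely many $j$, with $n_j\in\mathcal N_{\mathcal K_j}(x_j)$. Since $\langle n_j,x_j-x^*\rangle\ge0$, these $n_j$ are bounded. Also $x_j\in U$, because $\langle\Phi(x),x-x^*\rangle=pz\ge0$ outside $U$. A subsequential limit contradicts the strict inequality in Lemma 5.3. Thus $W\ge0$ on $\mathcal K_j$ for all large $j$, and the preceding proof gives the weak MVI for the restricted game.

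The projections onto $\mathcal K_j$ converge to the projection onto $\mathcal K$, so each of the first $T$ iterations converges as $j\to\infty$. By the limit property of normal vectors, the lower limit of each residual is at least the corresponding residual on $\mathcal K\times\mathcal K$. ∎

## 6 Conclusions

Under the weak MVI, SExRM⁺ and SPRM⁺ converge without modification, and EG and OGDA converge on every polyhedron. On the positive semidefinite $2\times2$ matrices of trace at most one, EG and OGDA can fail for arbitrarily small $|\rho|$ while OG converges. We have not characterized the nonpolyhedral sets on which some $\rho<0$ still guarantees convergence. Euclidean balls and ellipsoids are natural next cases.

## References

Anonymous [A]. Last-iterate convergence of smooth Regret Matching⁺ variants in learning Nash equilibria. Manuscript under double-blind review, n.d.

A. Alacaoglu, D. Kim, and S. J. Wright. Revisiting inexact fixed-point iterations for min-max problems: Stochasticity and structured nonconvexity. ICML, 2024.

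S. Arefizadeh and A. Nedić. On non-monotone variational inequalities. arXiv:2510.02724, 2025.

Y. Cai, G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, H. Luo, and W. Zheng. Last-iterate convergence properties of regret-matching algorithms in games. arXiv:2311.00676, 2023.

Y. Cai, A. Oikonomou, and W. Zheng. Finite-time last-iterate convergence for learning in multi-player games. NeurIPS, 2022.

Y. Cai and W. Zheng. Accelerated single-call methods for constrained min-max optimization. ICLR, 2023. arXiv:2210.03096.

J. Diakonikolas, C. Daskalakis, and M. I. Jordan. Efficient methods for structured nonconvex-nonconcave min-max optimization. AISTATS, 2021.

G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee, and H. Luo. Regret Matching⁺: (In)stability and fast convergence in games. arXiv:2305.14709, 2023.

G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Matecon*, 12:747–756, 1976.

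B. Li and L. Huang. Why last-iterate scale-invariant regret matching converges linearly? arXiv:2609.38162, 2026.

T. Pethick, P. Latafat, P. Patrinos, O. Fercoq, and V. Cevher. Escaping limit cycles: Global convergence for constrained nonconvex-nonconcave minimax problems. ICLR, 2022. arXiv:2302.09831.

L. D. Popov. A modification of the Arrow–Hurwicz method for search of saddle points. *Mathematical Notes*, 28:845–848, 1980.

M. Sullins and I. A. Kash. IR-PRM+ with previous-utility prediction: Constant regret and best-iterate convergence. arXiv:2610.19016, 2026.

Q. Tran-Dinh and N. Nguyen-Trung. Revisiting extragradient-type methods – Part 1: Generalizations and sublinear convergence rates. arXiv:2409.16859, 2024.

P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM Journal on Control and Optimization*, 38:431–446, 2000.

B. H. Zhang, I. Anagnostides, and T. Sandholm. Scale-invariant regret matching and online learning with optimal convergence: Bridging theory and practice in zero-sum games. arXiv:2510.04407, 2025.

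## A Proofs of Lemma 4.4, Lemma 4.5 and Theorem 5.2

For an iteration of (2), use the notation of Section 3 and put
$$a=u-y\in\mathcal N_{\mathcal Z}(y),\qquad a'=v-w\in\mathcal N_{\mathcal Z}(w),\qquad\delta=y-w.$$
Then
$$g=s+e-a=s+\delta-a',\qquad\langle a,\delta\rangle\ge0\ge\langle a',\delta\rangle.\tag{13}$$
In particular, $e=\delta+(a-a')$ and $\|e\|^2\ge\|\delta\|^2+\|a-a'\|^2$. For every vector $x^*$,
$$\|w-x^*\|^2=\|\theta-x^*\|^2-\|s+\delta\|^2-2\langle g+a',w-x^*\rangle.\tag{14}$$

### A.1 Proof of Lemma 4.4

Write $\mathcal X=\{x:\langle A_j,x\rangle\le b_j\text{ for all }j\}$ with finitely many constraints. For each set $I$ that occurs as the exact active set of a point of $\mathcal X$, fix one such point $p_I$. Define the Hoffman-type constant
$$H=\max_{I,J}\ \max_{j\in J\setminus I}\frac{\|A_j\|\,\|p_J-p_I\|}{b_j-\langle A_j,p_I\rangle},$$
where an empty maximum is zero.

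Let $I$ and $J$ be the active sets of $y$ and $w$. Write $a'=\sum_{j\in J}\lambda_jA_j$ with $\lambda_j\ge0$, and take $c=\sum_{j\in I\cap J}\lambda_jA_j$. Then $c\in\mathcal N_{\mathcal X}(y)$ and $v-c-w=a'-c\in\mathcal N_{\mathcal X}(w)$. This proves (C1) and (3).

Since $a\in\mathcal N_{\mathcal X}(y)=\mathcal N_{\mathcal X}(p_I)$, we have
$$\sum_{j\in J\setminus I}\lambda_j\big(b_j-\langle A_j,p_I\rangle\big)=\langle a',p_J-p_I\rangle\le\langle a'-a,p_J-p_I\rangle.$$
Therefore $\|a'-c\|\le H\|a-a'\|$, and
$$\|y+c-v\|=\|\delta-(a'-c)\|\le\|\delta\|+H\|a-a'\|\le\sqrt{1+H^2}\,\|e\|.$$
As $x=y$, (C3) holds with $\kappa_{\mathcal X}=\sqrt{1+H^2}$.

For an interval, take $c=v-w$ if $y=w$; then $y+c-v=0$. If $y\ne w$, take $c=0$. In that case $y$ lies between $u$ and $v$, so $|y-v|\le|u-v|$. Conditions (C1) and (3) hold in both cases. ∎

### A.2 Proof of Lemma 4.5

We work with one player's coordinates and drop the index. Since $2y$ and $2w$ are feasible in (2), we have $\langle a,y\rangle\le0$ and $\langle a',w\rangle\le0$. Also $\langle g,y\rangle=0$. Using (14) with $x^*=0$, and then (13), gives
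$$\|w\|^2-\|\theta\|^2\ge-\|s+\delta\|^2+2\langle g,\delta\rangle\ge-\|s+\delta\|^2+2\langle s+\delta,\delta\rangle\ge-\|s\|^2.$$
For SOGRM⁺, use (5) with $k=e$ and $x^*=0$, together with $\langle s+e,y\rangle=\langle g+a,y\rangle\le0$. ∎

### A.3 Proof of Theorem 5.2

We have $\langle a',w-x^*\rangle\ge0$, and (13) gives $\langle g,\delta\rangle\le\langle s+e,\delta\rangle$. Substituting in (14) yields the usual extra-gradient inequality
$$\|w-x^*\|^2\le\|\theta-x^*\|^2-\|s\|^2+\|e\|^2-2\langle g,y-x^*\rangle.$$
By (1) with $n=0$, the last term is at most $2\eta|\rho|M^2$. The proof of (7) does not use certificates, so summing gives
$$(1-q^2)S_T^2\le\|\theta^1-x^*\|^2+2\eta|\rho|M^2T.$$
Finally, $\eta\,r^{tan}(y)\le\|g+a\|=\|s+e\|$. Hence the sum of the squared residuals is at most $(1+q)^2S_T^2/\eta^2$, which proves the theorem. ∎

## B Proof of Lemma 5.3

In this appendix and the next, all constants in $O(\cdot)$ are absolute.

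On $U$, the vector $(f,0,-\varepsilon\xi/|\xi|)$ has norm $O(\varepsilon)$, because $|f|=O(\varepsilon^2/h)$. It is piecewise smooth, with derivative $O(1)$. The cutoff $\chi$ has Lipschitz constant $O(1/\varepsilon)$. The product rule gives the bounds on $\Phi$.

From (10),
$$\langle\Phi(x),x-x^*\rangle=pz-\chi(x)\big((1-p)f(x)+\varepsilon|\xi|\big).\tag{15}$$
Every normal vector satisfies $\langle n,x-x^*\rangle\ge0$, so $W\ge0$ outside $U$. Now let $x\in U$.

**Case 1: $|\xi|^2<2pz$.** Only the trace constraint can be active, so $n$ is a nonnegative multiple of $(1,1,0)$. The second coordinate gives
$$\|\Phi(x)+n\|\ge p\ge h/2\ge\varepsilon/2.$$
Condition (11) implies $\vartheta^2\le\gamma$. By (15),
$$W\ge\gamma h^2/4-O(\varepsilon^2/h)\ge\gamma h^2\big(1/4-O(h)\big)>0.$$

**Case 2: $|\xi|^2=2pz$.** The trace constraint is inactive. Define
$$x^\sharp=(z,p,-\xi).$$
The normal vectors are $n=-\lambda x^\sharp$ with $\lambda\ge0$, and $\langle n,x-x^*\rangle=\lambda z$. The third coordinate of $\Phi(x)+n$ is $-\mathrm i\xi$ plus a real multiple of $\xi$. Hence
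$$\|\Phi(x)+n\|^2\ge(1-\lambda)^2p^2+|\xi|^2\ge\varepsilon^2/4.$$
Minimizing $\lambda z+\gamma(1-\lambda)^2p^2$ over all real $\lambda$ gives
$$W\ge\gamma|\xi|^2-\frac{z^2}{4\gamma p^2}+Q,\qquad Q=z+pz-\chi\big((1-p)f+\varepsilon|\xi|\big).$$

The quantity $Q$ is affine in $\chi$. At $\chi=0$, it is at least $z\ge\varepsilon^2/(48h)\ge\varepsilon^2$. At $\chi=1$, the inequalities $f\le z-m$ and $m\le5\varepsilon^2/4$ give
$$Q\ge2pz+(1-p)m-\varepsilon|\xi|=-\beta\varepsilon^2-pm\ge-(\beta+8h)\varepsilon^2.$$
Since $\beta\ge-1$, the last bound holds for every $\chi\in[0,1]$. Finally, $z/p\le8\varepsilon^2/h^2$. Therefore
$$W\ge\varepsilon^2\big(\gamma/4-16\vartheta^2/\gamma-\beta-8h\big),$$
which is positive by (11). ∎

## C Proof of Lemma 5.4

Put $\tau=\varepsilon/h=\vartheta h$. For a point $(p,z,\xi)$, write $\zeta=\xi/\varepsilon$ and $r=|\zeta|$. Subscripts, primes and hats indicate the point to which a coordinate belongs. Let
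$$B(\zeta)=\mathrm i\zeta+\zeta/|\zeta|.$$
This map is Lipschitz on $\{|\zeta|\ge1/2\}$ and commutes with rotations.

**Step 1: one projection.** Suppose that $x\in\mathcal K$ satisfies
$$|\xi|^2=2pz,\qquad3h/2\le p\le9h/2,\qquad|r-1|\le1/8.\tag{16}$$
Every point of $\mathcal K$ within $4\eta\varepsilon$ of $x$ then lies in $U_0$. Take such a point $a$, and let $x'=\Pi_{\mathcal K}(x-\eta\Phi(a))$.

We have
$$\Phi(x)-x^\sharp=\big(f(x)-z,\ 0,\ (1-1/r-\mathrm i)\xi\big).$$
Its first coordinate is $O(\tau\varepsilon)$, so its norm is at most $3\varepsilon/2$. Since $x=\Pi_{\mathcal K}(x-\eta x^\sharp)$, nonexpansiveness gives
$$\|x'-x\|\le\eta\big(3\varepsilon/2+4L_0\eta\varepsilon\big)\le2\eta\varepsilon.\tag{17}$$

Thus $x'\in U_0$, and the trace constraint is inactive at $x'$. If $x'$ were an interior point, we would have $|z'-z|=\eta p_a\ge\eta h>2\eta\varepsilon$, contrary to (17). So $|\xi'|^2=2p'z'$, and
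$$x'=x-\eta\Phi(a)+\eta\lambda(x')^\sharp$$
for some $\lambda\ge0$. The second coordinate and (17) give $|\lambda p'-p_a|\le2\varepsilon$. Hence $\lambda=1+O(\tau)$. Since $z'=O(\varepsilon^2/h)$, the remaining coordinates read
$$p'-p=\eta\big(z'-f(a)\big)+O(\eta\vartheta\varepsilon^2),\tag{18}$$
$$(1+\eta)\zeta'=\zeta+\eta B(\zeta_a)+O(\eta\tau).\tag{19}$$

As $\zeta_a=\zeta+O(\eta)$, equation (19) implies
$$\left|\zeta'-e^{\mathrm i\eta}\big(r+\eta(1-r)\big)\frac\zeta r\right|\le A\eta(\eta+\tau)\tag{20}$$
for an absolute constant $A$. Fix this constant, and decrease $\eta_0$ and $h_0$ so that $A(\eta+\tau)\le1/8$.

**Step 2: the induction.** Let $x$ be the current full iterate and $\hat x$ the point used for the prediction. We prove that every iteration satisfies (16) and
$$|r-1|\le A(\eta+\tau),\qquad\|\hat x-x\|\le4\eta\varepsilon,\qquad|\hat\zeta-\zeta|\le2A\eta(\eta+\tau).\tag{21}$$
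These conditions hold initially.

Assume that they hold now, and let $y$ and $w$ be the next half and full iterates. Step 1 applies first with $a=\hat x$ and $x'=y$, and then with $a=y$ and $x'=w$. Both points lie in $U_0$ and on the surface $|\xi|^2=2pz$. By (20),
$$|r_w-1|\le(1-\eta)|r-1|+A\eta(\eta+\tau)\le A(\eta+\tau).$$
By (17) and (20),
$$\|y-w\|\le4\eta\varepsilon,\qquad|\zeta_y-\zeta_w|\le2A\eta(\eta+\tau).$$
The next prediction point is $w$ for EG and $y$ for OGDA. So (21) is preserved in both cases. It remains to show that $p_w\in[3h/2,9h/2]$.

**Step 3: the two radii.** From (20) and (21),
$$\zeta_y=e^{\mathrm i\eta}\hat\zeta+O(\eta(\eta+\tau)),\qquad B(\hat\zeta)=(1+\mathrm i)\zeta+O(\eta+\tau).$$
Because $B$ commutes with rotations,
$$B(\hat\zeta)-B(\zeta_y)=(1-e^{\mathrm i\eta})B(\hat\zeta)+O(\eta(\eta+\tau))=\eta(1-\mathrm i)\zeta+O(\eta(\eta+\tau)).$$
Subtracting the two instances of (19) gives
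$$\zeta_y-\zeta_w=\eta^2(1-\mathrm i)\zeta+O(\eta^3+\eta\tau).$$
Take the real inner product with $\zeta_y+\zeta_w=2\zeta+O(\eta)$. This yields
$$r_y^2-r_w^2=2\eta^2+O(\eta^3+\eta\tau)\ge\eta^2-O(\eta\tau).\tag{22}$$

**Step 4: the drift of $p$.** Apply (18) with $a=y$ and $z_w=|\xi_w|^2/(2p_w)$. Replacing $p_y$ and $p_w$ by $p$ changes $z_w-f(y)$ by $O(\eta\vartheta\varepsilon^2)$. Also $m(\xi_y)=\varepsilon^2(-\beta+O(\eta+\tau))$. Therefore
$$\frac{p_w-p}{\eta\varepsilon^2}=\frac{r_w^2}{2p}-\frac{r_y^2}{2\max(p,3h)}-\beta+O(\eta+\vartheta).\tag{23}$$

If $p\le2h$, the right side is at least
$$\frac{r_w^2}{4h}-\frac{r_y^2}{6h}-O(1).$$
This is positive, since $r_y,r_w=1+O(\eta+\tau)$ and $\eta_0,h_0$ are small.

If $p\ge3h$, use (22), $p\le9h/2$ and $\tau/h=\vartheta$. The right side of (23) is then at most
$$-\frac{\eta^2}{9h}-\beta+C(\eta+\vartheta)$$
for an absolute constant $C$, which we take as the constant of the lemma. This is nonpositive by (12).

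Thus $p$ does not decrease when $p\le2h$ and does not increase when $p\ge3h$. By (17), it changes by at most $2\eta\varepsilon\le h/2$. Hence $p_w\in[3h/2,9h/2]$, which closes the induction. ∎
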